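\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\I}{\mathcal{I}}
\newcommand{\Ein}{E^{\mathrm{in}}}
\newcommand{\Fin}{F^{\mathrm{in}}}

\title{Symmetric Altruism Design with Uniform Linear Benefits and
Single-Edge Actions: A Short Proof of Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People are more willing to pay for a public good when they care about those
who benefit from it. Yu, Kempe, and Vorobeychik asked how cheaply a principal
can edit a network of such altruistic ties so that a desired investment
profile becomes an equilibrium. They proved that the problem is solvable in
polynomial time when altruism is symmetric, each action changes one edge,
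benefits are separable and linear with a common slope, and all agents are to
invest. Their proof passes through a separate network design theorem, which in
turn rests on weighted matching. We give a short, direct reduction to weighted
matching. It uses Tutte's classical factor graph unchanged, and its correctness
amounts to comparing the two sides of a complete bipartite graph. Under the
same assumptions on altruism, actions, and benefits, it handles every target
profile. The only result we assume is Edmonds' matching algorithm.
\end{abstract}

\section{Introduction}

A resident who clears the sidewalk, or stays home with a cold, bears the whole
cost of a decision that mostly helps her neighbors. What she decides may depend
on how much those neighbors matter to her. An organizer who can create or
dissolve personal ties therefore has some influence over who contributes. If
each such change has a price, can the organizer efficiently find the cheapest
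way to a desired outcome?

\citet{YKV21} formalized this question as \emph{Altruism Network Modifications}
(ANM). When altruism is symmetric and each action adds or removes one edge, they
showed that ANM is NP-complete in general. Their paper culminates in a positive
result for this setting (their Theorem~5.7): ANM is solvable in polynomial time
if the benefits are \emph{uniform, separable, and linear} (USL) and the target
is for everyone to invest. That theorem is our subject.

The original proof has two layers. The first translates ANM into
\textsc{Network Design for Degree Sets} (NDDS) and converts solutions in both
directions. The second is a theorem of \citet{KYV20}, which reduces NDDS to
minimum-cost perfect matching by generalizing a construction of \citet{Tutte54}
to edge additions, edge removals, and intervals of degrees.

We replace both layers by one short argument, based on the observation that
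Tutte's graph needs no generalization. That graph contains a complete bipartite
graph for each agent, and covering both of its sides fixes the agent's degree.
Covering one side gives a lower bound on the degree, and covering the other
gives an upper bound. These are exactly the equilibrium conditions of an
investor and a non-investor. We use no result of \citet{YKV21} or
\citet{KYV20}. Like the original proof, ours ends with a call to the weighted
matching algorithm of \citet{Edmonds65}.

\paragraph{Related Work}
Two lines of research are relevant: network design for public goods games, and
degree-constrained subgraphs. In the first, \citet{KYV20} edit the interaction
graph of a networked public goods game \citep{BK07}, and \citet{YKV21} edit its
altruism graph. \citet{MD22} show that, without the USL assumption, symmetric
ANM remains hard on trees and on graphs of bounded degree. The supplementary
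argument of \citet{YKV21} already accommodates arbitrary targets, although their
theorem is stated for full investment, so we do not count this generality as
new.

The second line supplies our tools. The auxiliary graph is due to
\citet{Tutte54}, and forcing nodes to be covered by giving them a large reward
is a standard device. We claim no new technique in matching theory, only a
shorter route to the theorem. The closest alternative we know can be assembled
from classical results. For full investment, one can discard edge removals to
obtain a simple $b$-edge cover problem, complement it to obtain a simple
$b$-matching problem \citep[Chapters~33--34]{Schrijver03}, and then apply the
reduction of \citet{Shiloach81} to weighted matching. This takes three
reductions, the last of which must account for edge gadgets matched at only one
end. General targets mix lower and upper degree bounds, for which see
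\citet{Gabow83} and \citet[Chapter~35]{Schrijver03}. Our proof needs none of
these intermediate problems.

\section{Public Goods Games with Symmetric Altruism}

We use the model of \citet{YKV21}. All numerical inputs are rationals written
in binary.

\paragraph{The Game:}
The agents are the $n$ nodes of a simple undirected graph $H=(V,E_H)$ with $m$
edges, and $d_i$ is the degree of $i$ in $H$. Agent $i$ either invests
($x_i=1$), at cost $c_i$, or does not ($x_i=0$). She receives a benefit
$g_i(x_i,n_i)$, where $n_i$ counts her investing neighbors in $H$. The benefits
are \emph{USL} if
\[
  g_i(x_i,n_i)=h_i(x_i)+\Delta\, n_i
\]
for individual functions $h_i$ and a common slope $\Delta\ge 0$.

\paragraph{Altruism:}
Given an undirected altruism graph $G=(V,E)$ and a strength $a\ge0$, the
utility of $i$ is
\[
  U_i(\mathbf{x})=g_i(x_i,n_i)-c_ix_i
    +a\sum_{j:\,\{i,j\}\in E\cap E_H} g_j(x_j,n_j).
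\]
A profile is a \emph{pure-strategy Nash equilibrium} (PSNE) if no agent strictly
gains by changing her own action.

\section{Editing the Altruism Graph}

The principal acts on one pair of agents at a time.

\begin{definition}[Symmetric ANM with single-edge actions]
\textbf{Given:} a game as above, an initial altruism graph $(V,\Ein)$, a target
profile $\mathbf{x}^*$, and a cost $\gamma_e\ge0$ for each pair $e$ of agents.
\textbf{Goal:} find an altruism graph $(V,E)$ under which $\mathbf{x}^*$ is a
PSNE and which minimizes $\sum_{e\in E\triangle\Ein}\gamma_e$, or report that
there is none.\footnote{Infinite costs, which forbid a change, can be allowed.
Replace each by one plus the sum of all finite costs, and report infeasibility
if the optimal solution makes a forbidden change.}
\end{definition}

Let $\I=\{i: x_i^*=1\}$, $\theta_i=c_i-h_i(1)+h_i(0)$, and $F=E\cap E_H$. Write
$d_F(i)$ for the number of edges of $F$ at $i$. When $i$ switches from $0$ to
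$1$ under USL benefits, the benefit of each of her neighbors in $H$ rises by
$\Delta$, so her utility changes by $a\Delta\,d_F(i)-\theta_i$. Hence
$\mathbf{x}^*$ is a PSNE if and only if
\begin{equation}\label{eq:psne}
  a\Delta\,d_F(i)\ge\theta_i \ \text{ for } i\in\I,
  \qquad
  a\Delta\,d_F(i)\le\theta_i \ \text{ for } i\notin\I .
\end{equation}
We call a set $F\subseteq E_H$ \emph{feasible} if it satisfies \eqref{eq:psne}.

Pairs outside $E_H$ do not affect \eqref{eq:psne}, so the principal may leave
them alone. He chooses only $F$, and outputs $E=F\cup(\Ein\setminus E_H)$. Let
$\Fin=\Ein\cap E_H$, and put $w_e=-\gamma_e$ for $e\in\Fin$ and $w_e=\gamma_e$
for $e\in E_H\setminus\Fin$. With $w(F)=\sum_{e\in F}w_e$, his cost is
\begin{equation}\label{eq:cost}
  \sum_{e\in F\triangle\Fin}\gamma_e=\sum_{e\in\Fin}\gamma_e+w(F).
\end{equation}
The task is therefore to minimize $w(F)$ over feasible sets $F$.

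\section{Uniform Separable Linear Benefits}

Our result places no restriction on $H$, the initial altruism graph, or the
non-negative edge costs.

\begin{theorem}\label{th:main}
ANM with symmetric altruism can be solved in polynomial time, for every target
profile $\mathbf{x}^*$, provided that
\begin{itemize}
\item the benefits are USL, and
\item each action adds or removes a single edge.
\end{itemize}
It suffices to compute one maximum-weight matching, in a graph with at most $4m$
nodes and $2mn$ edges.
\end{theorem}

Taking $\I=V$ gives Theorem~5.7 of \citet{YKV21}. The full proof is in the
Supplementary Material. It is short for three reasons. The signed costs in
\eqref{eq:cost} make adding and removing an edge the same decision. The matching
need not be perfect, so no extra nodes are needed to absorb slack or correct
parity. Finally, every matching that covers the required nodes already encodes a
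feasible solution, so there is nothing to repair.

\paragraph{The Role of Matching}
The original proof and ours both rely on Edmonds' algorithm, and a proof that
avoided it would have to supply a replacement. To see this, take any graph $H$
with edge weights $\gamma_e\ge0$. Set $\Ein=\emptyset$, $\I=V$, $a=\Delta=1$,
$h_i=0$, and $c_i=\max(d_i-1,0)$, and give cost $0$ to pairs outside $E_H$. By
\eqref{eq:psne}, $F$ is feasible exactly when $E_H\setminus F$ is a matching,
and $F$ is cheapest exactly when this matching is heaviest. This shows the
following.

\begin{proposition}
Maximum-weight matching reduces in polynomial time to symmetric ANM with USL
benefits, single-edge actions, and all agents investing.
\end{proposition}

\section{Conclusion}

With USL benefits and single-edge actions, symmetric altruism design is a
weighted matching problem in Tutte's graph. An agent's target action determines
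which side of her bipartite graph must be covered. The argument depends on each
agent's incentive being a function of her degree alone. When slopes differ, the
identities of her neighbors matter too, and the hardness results of
\citet{YKV21} apply. It would be interesting to know which restrictions on
unequal slopes still permit a reduction to matching.

\appendix
\section*{Supplementary Material}
\section{Proof of Theorem~\ref{th:main}}

We use one external result.

\begin{lemma}[\citealp{Edmonds65}]\label{lem:edmonds}
In an undirected graph with rational edge weights, a matching of maximum total
weight can be found in polynomial time.
\end{lemma}

If for some agent $i$ no value of $d_F(i)$ in $\{0,\dots,d_i\}$ satisfies her
inequality in \eqref{eq:psne}, we report infeasibility. Otherwise, let $k_i$ be
the least such value if $i\in\I$, and the greatest if $i\notin\I$. Since
$a\Delta\ge0$, a set $F$ is feasible if and only if
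\begin{equation}\label{eq:deg}
  d_F(i)\ge k_i \ \text{ for } i\in\I,
  \qquad
  d_F(i)\le k_i \ \text{ for } i\notin\I .
\end{equation}

Tutte's graph $Q$ is built as follows.
\begin{itemize}
\item Each agent $i$ has $d_i$ \emph{ports} $(i,e)$, one for each edge
  $e\in E_H$ at $i$, and $d_i-k_i$ \emph{tokens}. Each of her ports is joined to
  each of her tokens.
\item Each edge $e=\{i,j\}\in E_H$ has a \emph{link}, which is an edge joining
  $(i,e)$ to $(j,e)$.
\end{itemize}
Let $R$ consist of the ports of the agents in $\I$ and the tokens of the agents
outside $\I$. For a matching $M$ of $Q$, let $F(M)$ be the set of edges of $H$
whose links lie in $M$.

\begin{lemma}\label{lem:cover}
A set $F\subseteq E_H$ is feasible if and only if $F=F(M)$ for some matching $M$
of $Q$ that covers $R$.
\end{lemma}

\begin{proof}
The links of $F$ are pairwise disjoint and cover $d_F(i)$ ports of agent $i$. A
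matching $M$ with $F(M)=F$ consists of these links and, independently for each
$i$, any matching between her $d_i-d_F(i)$ remaining ports and her $d_i-k_i$
tokens. One side of a complete bipartite graph can be covered exactly when it is
no larger than the other. So her ports can be covered exactly when
$d_F(i)\ge k_i$, and her tokens exactly when $d_F(i)\le k_i$. Hence $R$ can be
covered exactly when \eqref{eq:deg} holds.
\end{proof}

Let $W=1+\sum_{e\in E_H}\gamma_e$. Give each edge of $Q$ a weight of $W$ for each
of its endpoints in $R$, and subtract $w_e$ from the weight of the link of $e$.
A matching $M$ then has weight
\[
  W\cdot(\text{number of nodes of $R$ covered by $M$})-w(F(M)).
\]
Any two values of $w(F)$ differ by less than $W$. A maximum-weight matching
$M^*$ therefore covers as many nodes of $R$ as possible and, subject to this,
minimizes $w(F(M))$. By Lemma~\ref{lem:cover}, if $M^*$ misses a node of $R$,
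then no feasible set exists. Otherwise, $F(M^*)$ is a feasible set minimizing
$w$, and by \eqref{eq:cost} it gives an optimal altruism graph.

The graph $Q$ has at most $2\sum_i d_i=4m$ nodes and at most
$m+\sum_i d_i^2\le 2mn$ edges, and its weights have polynomial length. By
Lemma~\ref{lem:edmonds}, $M^*$ can be found in polynomial time. \qed

\end{document}
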